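\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathcal{B}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\fair}{\mu_{\mathrm{fair}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The optimal error of universal priors on stochastic selected bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solomonoff's theorem bounds the total squared error of his universal prior by the Kolmogorov complexity of the source, provided that the whole sequence is drawn from a computable distribution. In supervised and reinforcement learning only some selected bits, the labels or the percepts, follow a computable law. Lattimore, Hutter and Gavane proved in 2011 that deterministic laws are still learned. They asked for an extension to stochastic laws, and for a rate.

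We determine the best rate that an enumerable universal prior can achieve. Consider $n$ bits and a law of complexity at most $k$, the unselected bits being chosen by an adaptive and possibly uncomputable adversary. Cover's prior has total squared error $O((k+\log\log n)\log n)$. Conversely, every enumerable universal prior, Solomonoff's included, has error $\Omega(\log n)$ already on fair coins, and $\Omega(k\log n)$ when $k$ lies between a constant multiple of $\log\log n$ and $\sqrt n$. In this range the optimal rate is thus $\Theta(k\log n)$, against $\Theta(k)$ for unrestricted predictors.
\end{abstract}

\section{Introduction}
Sequence models are increasingly used for tasks other than sequence prediction. One obtains a classifier by reading inputs and labels as a single string, and a world model by reading actions and percepts in the same way. This work measures the accuracy that is lost by using one joint model, in the idealized case where this model is a universal prior.

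Two lines of research bear on the question. The first studies universal induction on a part of a sequence. The second studies the constraints that enumerability puts on a prior.

\paragraph{Universal induction on selected bits}
When a sequence is drawn from a computable measure $\mu$, Solomonoff's predictor has total expected squared error $O(K(\mu))$, where $K$ is the prefix complexity \cite{Sol78}. This bound has made it a reference point for neural sequence models \cite{GM24}. But the bound requires a computable law for all the bits. The inputs of a classification task need not have one, and the actions of an agent that plans with an uncomputable predictor are in general uncomputable. A model that conditions on its own actions can moreover draw wrong conclusions from them \cite{Ort21}.

Hutter asked whether the predictor succeeds on the regular bits of an otherwise arbitrary sequence \cite{Hut05,Hut09}. Lattimore, Hutter and Gavane proved that its normalized version converges on every computable \emph{deterministic} pattern \cite{LHG11}. Their first two open questions ask for an extension to stochastic patterns, and for a rate in terms of the complexity of the pattern. Bauwens and Kuznetsov recently returned to selected bits in connection with online classification \cite{BK26}.

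Wyeth and Hutter raise the stochastic question again for agents that model actions and percepts jointly, and ask for fast convergence results \cite{WH25}. Kusum proves convergence for a prior with access to a reflective oracle, and notes that this does not resolve the question for the ordinary predictor \cite{Kus26}. We know of no published error bound on stochastic patterns for an enumerable universal prior.

\paragraph{Enumerable priors: mass cannot be taken back}
A universal prior is approximated from below, and this has visible effects. Hutter and Muchnik built a universal semimeasure whose predictions do not converge on some Martin-L\"of random sequence \cite{HM07}. Bauwens showed that the complexity of a string does not split into the online complexities of its odd and even bits \cite{Bau14}. Andreev and Kumok showed that the ratios of the discrete to the continuous a priori probability can have an infinite sum along a sequence \cite{AK16}. The same ratio drives the proof in \cite{LHG11}.

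Our lower bounds use a quantitative extension of the game of Andreev and Kumok. Our upper bound also plays against the enumeration of the prior, a standard technique surveyed in \cite{MMSV10}. Its main ingredient is a new inequality on measures that grow with time.

\paragraph{Objectives and formal choices}
We look for the analogue of Solomonoff's bound on selected bits. We keep his criterion, the expected sum of squared errors, and we make no assumption on the other bits. In particular they may depend on all the past, so that the results cover agents as well as classifiers.

The answer could depend on which universal prior is used. We therefore prove the lower bounds for all of them, under a weak notion of universality, and show that a classical one, due to Cover \cite{Cov74}, attains them. Computational efficiency is not considered.

\paragraph{Outline}
Section 2 defines patterns and universal priors. Section 3 introduces the error criterion and gives its optimal value for unrestricted predictors. Section 4 states the upper bound, its consequence for agents, and the matching lower bounds. The proofs are in the appendices.

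\section{Background}
\subsection{Our prediction problem}
Let $\B=\{0,1\}$. We write $\epsilon$ for the empty string, $|v|$ for the length of $v$, and $v\sqsubseteq z$ when $v$ is a prefix of $z$. For a measure $P$ on strings of a fixed length, $P(v)$ is the mass of the extensions of $v$. The symbol $\log$ denotes the base-two logarithm.

\begin{definition}
A \emph{pattern} $\mu$ consists of a decidable set $S_\mu\subseteq\B^*$ of \emph{selected} histories and of a computable map that gives, for each $v\in S_\mu$, a probability distribution $\mu(\cdot|v)$ on $\B$. Its complexity $K(\mu)$ is the length of a shortest prefix-free program for both.
\end{definition}

\begin{definition}
A probability measure $P$ on $\B^n$ \emph{follows} $\mu$ if $P(vb)=\mu(b|v)P(v)$ for all $b\in\B$ and all $v\in S_\mu$ with $|v|<n$.
\end{definition}

The measure $P$ is not assumed to be computable. The simplest example is the pattern $\fair$, which selects the histories of odd length and states that the even bits are fair coins.

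\subsection{Universal priors}
A real function is \emph{enumerable} if it is the limit of a computable nondecreasing sequence of rational functions. A \emph{semimeasure} is a map $\xi:\B^*\to[0,1]$ with $\xi(v)\ge\xi(v0)+\xi(v1)$. It predicts by
\[
\xi(b|v)=\frac{\xi(vb)}{\xi(v0)+\xi(v1)}.
\]

We use two standard objects \cite{LV19}. The \emph{discrete a priori probability} $\bm$ is a positive enumerable function on $\B^*$ of sum at most one. There is a constant $c_1>0$ such that, if a program $\pi$ enumerates a function $Q\ge0$ of sum at most one, then
\begin{equation}\label{eq:dom}
\bm(z)\ge c_1\,2^{-K(\pi)}\,Q(z)\qquad\text{for all }z.
\end{equation}
\emph{Solomonoff's prior} $\bM$ is an enumerable semimeasure that dominates every enumerable semimeasure up to a constant factor. From them we form
\[
\bD(v)=\sum_{z\sqsupseteq v}\bm(z),\qquad
\bM_n(v)=\sum_{z\sqsupseteq v,\ |z|=n}\bM(z).
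\]
The first is \emph{Cover's prior} \cite{Cov74,Sol78}, which counts only the programs that halt. The second is Solomonoff's prior restricted to the programs that print at least $n$ bits.

\begin{definition}\label{def:univ}
A \emph{universal prior} is an enumerable semimeasure $\xi$ such that $\xi\ge c\,\bD$ for some $c>0$.
\end{definition}

This class contains $\bD$, $\bM$, and every dominant enumerable semimeasure, for every choice of the reference machine.

\section{The error on selected bits}
\begin{definition}
The \emph{error} of $\xi$ on a measure $P$ that follows $\mu$ is
\[
\Err_n(\xi,\mu,P)=\sum_{v\in S_\mu,\ |v|<n}P(v)\,\bigl(\xi(1|v)-\mu(1|v)\bigr)^2 .
\]
We write $\Err_n(\xi,\mu)$ for its maximum over these measures $P$, and $\Err^k_n(\xi)$ for the maximum of $\Err_n(\xi,\mu)$ over the patterns with $K(\mu)\le k$.
\end{definition}

When every history is selected, Solomonoff's theorem reads $\Err_n(\bM,\mu)=O(K(\mu))$. The same order is achievable on all patterns if enumerability is dropped. This follows from the specialist algorithm of Freund, Schapire, Singer and Warmuth \cite{FSSW97}, and serves as our benchmark.

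\begin{proposition}\label{prop:bench}
There is a measure $\zeta\ge\bD/2$ with $\Err^k_n(\zeta)\le k+1$ for all $k$ and $n$. Every positive semimeasure $\xi$ satisfies $\Err^k_n(\xi)\ge\lfloor k/2\rfloor/4$ when $k$ exceeds a constant and $k\le n$.
\end{proposition}

\section{Main results: the cost of a universal prior}
\subsection{Cover's prior learns every stochastic pattern}
\begin{theorem}\label{thm:upper}
There is a constant $C$ such that for every pattern $\mu$ and every $n\ge4$,
\[
\Err_n(\bD,\mu)\le C\,\bigl(K(\mu)+\log\log n\bigr)\log n,
\qquad
\Err_n(\bM_n,\mu)\le C\,\bigl(K(\mu)+K(n)\bigr)\log n .
\]
\end{theorem}

The usual proof of Solomonoff's bound does not apply, since the prior need not dominate $P$. We use instead a property shared by $\bD$ and $\bM_n$: each piece of their mass is enumerated together with the whole string that carries it. The prior $\bM$ lacks this property, because a program can print a prefix early and the next bit much later.

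The theorem also has an almost sure form. Apply Markov's inequality at $n=2^j$ and the Borel--Cantelli lemma. For any infinite process that follows $\mu$, the squared errors of $\bD$ on the selected bits among the first $n$ then sum to $O(\log^3n)$ with probability one.

\subsection{A joint model learns its environment under every policy}
Consider rounds of $b$ bits, made of an action followed by a percept. A computable stochastic environment is a pattern $\mu$ that selects the percept bits. Fix any policy. Given the first $t$ rounds, let $\Delta_t$ be the total variation distance between two laws of the next $h$ rounds under this policy: the one where percept bits are drawn from $\mu(\cdot|v)$, and the one where they are drawn from $\bD(\cdot|v)$.

\begin{corollary}\label{cor:agent}
For every policy and all $1\le h\le T$, with $n=2bT$,
\[
\frac1T\sum_{t=0}^{T-1}\Ex\,\Delta_t\le h\sqrt{\frac{2bC\,(K(\mu)+\log\log n)\log n}{T}} .
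\]
\end{corollary}

The policy may itself plan with $\bD$. For Cover's prior and computable environments, this is an on-policy convergence result of the kind asked for in \cite{WH25}. It needs neither an oracle nor a separate treatment of the actions.

\subsection{Can the error of a universal prior be bounded?}
It cannot, even on the simplest stochastic pattern.

\begin{theorem}\label{thm:fair}
For every universal prior $\xi$ there is $c>0$ such that, for all $n$ sufficiently large,
\[
\Err_n(\xi,\fair)\ge c\log n .
\]
The bound holds for a measure $P$ whose odd bits are fixed in advance.
\end{theorem}

In particular Solomonoff's bound does not extend to stochastic selected bits, whatever the reference machine.

\subsection{The logarithm multiplies the complexity}
Proposition \ref{prop:bench} and Theorem \ref{thm:fair} leave room for a rate $k+\log n$. The next theorem excludes it.

\begin{theorem}\label{thm:lower}
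There is a constant $C_0$ with the following property. For every universal prior $\xi$ there is $c>0$ such that, for all $n$ sufficiently large and all $k$ with $C_0\log\log n\le k\le\sqrt n$,
\[
\Err^k_n(\xi)\ge c\,k\log n .
\]
\end{theorem}

Together with Theorem \ref{thm:upper}, this gives $\Err^k_n(\bD)=\Theta(k\log n)$ in this range, and no universal prior has a smaller order of error.

\section{Conclusion}
We determined the optimal error of universal priors on stochastic selected bits. It is $\Theta(k\log n)$, and Cover's prior attains it. A joint universal model can therefore learn a conditional law whatever the inputs or the actions are. It pays a factor $\log n$ over the best unrestricted predictor, and Proposition \ref{prop:bench} shows that this factor is due to enumerability.

Two points are not settled here. For $k=o(\log\log n)$ our bounds differ by a factor of at most $O(\log\log n)$. For $\bM$ normalized one step at a time, as in \cite{LHG11}, we prove only the lower bounds. We do not study the pointwise convergence of that predictor, and our upper bound covers Solomonoff's prior only in the form $\bM_n$.

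\appendix
\section{Main proofs}
The proofs use Propositions \ref{prop:key}, \ref{prop:game} and \ref{prop:jump}, which are proved in Appendix B.

\begin{proof}[Proof of Proposition \ref{prop:bench}]
Give each pattern $\mu$ the weight $2^{-K(\mu)-1}$ and call it awake on $S_\mu$. Add the predictor $\bD$, always awake, with weight $1/2$. Let $\zeta(\cdot|v)$ be the weighted average of the awake predictions. After the bit $b$, multiply the weight of each awake predictor by its probability of $b$ divided by $\zeta(b|v)$.

The total weight is preserved, so no weight exceeds one. For $\bD$ this gives $\zeta\ge\bD/2$. For $\mu$ it bounds the sum of $\ln(\mu(b|v)/\zeta(b|v))$ over the selected bits of any string by $(K(\mu)+1)\ln2$. Take the expectation under $P$ and apply Pinsker's inequality.

For the lower bound, build a string of $\lfloor k/2\rfloor$ bits by always taking a bit of $\xi$-probability at most $1/2$. The pattern that prescribes these bits has complexity at most $k/2+O(\log k)\le k$, and each bit contributes at least $1/4$.
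\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Both priors have the form $\xi(v)=\sum_{z\sqsupseteq v}w(z)$, where $w\ge0$ is enumerable given $n$, has sum at most one, and satisfies $w\ge c_0\bm$ on $\B^n$ for a constant $c_0>0$. Let $w_s$ be nondecreasing, finitely supported, rational approximations of $w$, with $w_0=0$. Put $\xi_s(v)=\sum_{z\sqsupseteq v}w_s(z)$. Then $\xi_{s'}-\xi_s$ is a semimeasure whenever $s\le s'$.

Let $\mathcal P$ be the finite set of measures on $\B^n$ that follow $\mu$ and choose the next bit deterministically at each unselected history. By backward induction on the history, the maximum that defines $\Err_n(\xi,\mu)$ is attained in $\mathcal P$.

\emph{A program that looks for large errors.} Given $\mu$, $n$ and an integer $\gamma\ge1$, set $s_0=0$ and $Q_0(z)=2^{-n-1}$ for $z\in\B^n$. For $j=1,\dots,2^n$, search for $s_j\ge s_{j-1}$ and $P_j\in\mathcal P$ such that
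\begin{equation}\label{eq:search}
w_{s_j}(z)>2^{1-\gamma}Q_{j-1}(z)\ \text{ for all }z\in\B^n,
\qquad
\Err_n(\xi_{s_j},\mu,P_j)>1600\,\gamma\log n .
\end{equation}
These are strict inequalities between computable reals, so the search succeeds whenever a solution exists. When it does, set $Q_j=Q_{j-1}+2^{-n-1}P_j$.

Let $Q$ be the last $Q_j$ that is defined. It has sum at most one and is enumerable given $(\mu,n,\gamma)$. By \eqref{eq:dom}, on $\B^n$,
\[
w\ge2^{-K(\mu)-K(n)-2\log\gamma-O(1)}\,Q .
\]
We can thus fix $\gamma=O(K(\mu)+K(n))$ such that $w>2^{1-\gamma}Q$ on $\B^n$.

Suppose that $\Err_n(\xi,\mu)>1600\,\gamma\log n$. Then every search succeeds, because a maximizer $P$ and any large enough stage satisfy \eqref{eq:search}.

\emph{The searches cannot all succeed.} We define measures $d_v$ and $q_v$ on $[0,2^{n+1}]$. For each $j$, the measure $d_v$ spreads the mass $\xi_{s_j}(v)-\xi_{s_{j-1}}(v)$ uniformly on $[2j-2,2j-1]$. The measure $q_v$ spreads the mass $2^{-n}P_j(v)$ uniformly on $[2j-1,2j]$.

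Conditions (a) and (b) of Proposition \ref{prop:key} hold. For (c), note that $2^{-n}\sum_{i\le j}P_i\le2Q_{j-1}$ on $\B^n$, since $P_j\le1$. Hence, for $|v|<n$ and $2j-1\le t\le 2j+1$,
\[
(d_{v0}+d_{v1})[0,t]\ge\xi_{s_j}(v0)+\xi_{s_j}(v1)\ge2^{1-\gamma}Q_{j-1}(v)\ge2^{-\gamma}q_v[0,t].
\]
For $t\le1$ we have $q_v[0,t]=0$. So (c) holds.

On $[2j-1,2j]$ we have $d_v[0,t]=\xi_{s_j}(v)$. The proposition therefore gives
\[
2^{-n}\sum_{j=1}^{2^n}\Err_n(\xi_{s_j},\mu,P_j)\le1600\,\gamma\log n,
\]
which contradicts \eqref{eq:search}.

Thus $\Err_n(\xi,\mu)=O((K(\mu)+K(n))\log n)$ for both priors. The error of $\bD$ is nondecreasing in $n$, so for $\bD$ we may round $n$ up to a power of two. Then $K(n)=O(\log\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:agent}]
Couple the two laws bit by bit until their first disagreement. This bounds $\Ex\Delta_t$ by the expected sum, under the true law, of $|\bD(1|v)-\mu(1|v)|$ over the percept bits of rounds $t+1,\dots,t+h$. Each bit occurs for at most $h$ values of $t$, and all are among the first $n$ bits. By the Cauchy--Schwarz inequality, $\sum_{t<T}\Ex\Delta_t\le h\sqrt{n\,\Err_n(\bD,\mu)}$. Apply Theorem \ref{thm:upper}.
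\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:fair} and \ref{thm:lower}]
We give the outline. We make the prior hold some mass on runs of labels equal to one, in many windows. Fair labels sometimes imitate the beginning of such a run, and the prior then outperforms the true law for a moment. By Proposition \ref{prop:jump}, this can happen often only if the error is large.

Let $n\ge2^{480}$ and $0\le p\le\sqrt n$ be integers. Put $\ell=\lfloor(\log n)/480\rfloor$ and $W=\lceil\log n\rceil$. Let $J$, $H$ and $\Sigma$ be as in Proposition \ref{prop:game}, so that $J\le n^{1/8}$ and $H\le(\sqrt n+1)n^{1/4}\le n$.

\emph{Encoding.} Call the odd bits of a string its inputs and the even bits its labels. For $i\ge1$, let $\langle n,p,i\rangle$ be a computable prefix-free code of length $O(\log n+\log i)$, called the header. Let $[\sigma]$ be a code of fixed length $O(\ell)$ for the letters of $\Sigma$. For $x\in\Sigma^j$, let $V_x$ be the set of strings of even length whose inputs form the word
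\[
\langle n,p,i\rangle\ 0^W[x_1]\ 0^W[x_2]\cdots0^W[x_j].
\]
The $j$-th \emph{window} consists of the $2W$ positions that hold the $j$-th displayed block $0^W$ and its labels.

Let $\lambda_x$ be the probability measure on $V_x$ under which the labels of a window are all $1$ if its letter is marked, and all other labels are independent fair coins. If $x'\sqsubseteq x$, the marginal of $\lambda_x$ on $V_{x'}$ is $\lambda_{x'}$. Put $F(x)=\sum_{v\in V_x}\xi(v)$. This function satisfies the assumptions of Proposition \ref{prop:game}.

\emph{Running the games.} For each $(n,p)$, run the algorithm of Proposition \ref{prop:game} with $s_0=n^{-4}$ and $i=1$. Whenever it halts, run it again with the next $i$.

The sets $V_\epsilon$ of all the headers are disjoint and form a prefix-free set, so the values $F(\epsilon)$ sum to at most one. This has two consequences. First, for each $(n,p)$ some run with $i\le n^4+1$ never halts. Second, the total mass of the measures $A$ of all the runs is at most $4+\sum_{n,p}20Jn^{-4}\le5$.

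The function $z\mapsto\frac15\sum_{\text{runs}}\sum_{x\in\Sigma^H}A(x)\lambda_x(z)$ is thus enumerable with sum at most one. By \eqref{eq:dom} and Definition \ref{def:univ}, there is $c_2>0$, depending only on $\xi$, such that in every run
\begin{equation}\label{eq:run}
\xi\bigl(v(01)^W\bigr)\ge c_2\,A^*(x)\,\lambda_x(v)\qquad\text{for all }|x|<H,\ v\in V_x .
\end{equation}

\emph{The process.} Fix $(n,p)$, and let $x$ be the word given by its run that never halts. For the unmarked positions $j$ of $x$, put $\omega_j=A^*(x_{<j})/F(x_{<j})$. Then $\sum_j\omega_j\ge(p+1)\ell$. The strings of $V_x$ have length $O(n^{3/4}\log n)$, which is at most $n$ for large $n$. Let $P$ be $\lambda_x$ extended to length $n$ with zero inputs and fair labels.

Fix an unmarked position $j$. Let $v\in V_{x_{<j}}$ be the random history before window $j$, and put $r(v)=\xi(v(01)^W)/\xi(v)\in(0,1]$. By \eqref{eq:run} and the Cauchy--Schwarz inequality,
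\[
\Ex\,r(v)\ge c_2A^*(x_{<j})\sum_{v\in V_{x_{<j}}}\frac{\lambda_{x_{<j}}(v)^2}{\xi(v)}\ge c_2\,\omega_j .
\]
Let $h=\lceil\log(3/r(v))\rceil$, so that $2^{-h}\ge r(v)/6$. Suppose that $h\le W$. Given $v$, the first $h$ labels of the window are all $1$ with probability $2^{-h}$. Since $\xi(1|u0)\ge\xi(u01)/\xi(u)$ for every $u$, we have
\[
\prod_{a=0}^{h-1}2\,\xi\bigl(1\,\big|\,v(01)^a0\bigr)\ge2^h\,\frac{\xi(v(01)^h)}{\xi(v)}\ge2^hr(v)\ge3 .
\]
On that event the window is a jump in the sense of Proposition \ref{prop:jump}, provided that its labels are selected. If instead $h>W$, then $r(v)/6\le2^{-W}$. So window $j$ is a jump with probability at least $c_2\omega_j/6-2^{-W}$.

Let $G$ be a set of unmarked positions of $x$. Let $\mu$ be a pattern that $P$ follows, that predicts $1/2$ wherever it selects, and that selects the labels of the windows in $G$. Since $H2^{-W}\le1$, Proposition \ref{prop:jump} gives
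\begin{equation}\label{eq:low}
16\,\Err_n(\xi,\mu,P)\ge\frac{c_2}6\sum_{j\in G}\omega_j-1 .
\end{equation}

\emph{The fair pattern.} For $p=0$ no letter of $x$ is marked, so $P$ follows $\fair$. Take all the positions as $G$. The sum in \eqref{eq:low} is at least $\ell$, which proves Theorem \ref{thm:fair}.

\emph{Patterns of larger complexity.} For $p\ge1$ we need a simple pattern that avoids the marked windows. Draw $L=\lceil24p\ln H\rceil$ independent uniform maps $\chi:\{1,\dots,H\}\to\{1,\dots,4p\}$. By the Chernoff bound, two given indices collide under more than $L/(2p)$ of the maps with probability at most $\exp(-L/(12p))\le H^{-2}$. Hence there is a list of $L$ maps for which this happens to no pair. The first such list is computable from $(n,p)$.

For $\chi$ in the list, let $Y_\chi$ be the image of the marked positions of $x$. There are at most $p$ of these, so an unmarked $j$ satisfies $\chi(j)\in Y_\chi$ for at most half of the maps. By averaging, for some $\chi$ the set $G=\{j\le|x|:\chi(j)\notin Y_\chi\}$ satisfies $\sum_{j\in G}\omega_j\ge(p+1)\ell/2$.

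Let $\mu$ read the header from the inputs, select the labels of the windows $j\le H$ with $\chi(j)\notin Y_\chi$, and predict $1/2$. Without a valid header it selects nothing. Then $P$ follows $\mu$. The pattern is specified by the index of $\chi$ and by $Y_\chi\subseteq\{1,\dots,4p\}$, so $K(\mu)\le C'(p+\log\log n)$ for a constant $C'\ge1$ that does not depend on $\xi$.

Take $C_0=2C'$ and $p=\lfloor k/C_0\rfloor$. Then $K(\mu)\le k$ and $p+1\ge k/C_0$, and \eqref{eq:low} proves Theorem \ref{thm:lower}.
\end{proof}

\section{Technical propositions}
\subsection{An inequality for growing measures}
In the next proposition the variable $t$ is the time of the enumeration. The measure $q_v$ records when mass that follows $\mu$ is placed on the extensions of $v$. The measure $d_v$ records when the prior places mass there. The latter may be $2^\gamma$ times larger than condition (c) requires, and the excess may be placed and timed arbitrarily.

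\begin{proposition}\label{prop:key}
Let $n\ge2$ and $\gamma\ge1$ be integers, and let $\mu$ be a pattern. For $|v|\le n$, let $q_v$ and $d_v$ be finite atomless measures on an interval $I=[0,T]$. For $|v|<n$, put $a_v=d_{v0}+d_{v1}$ and assume:
\begin{enumerate}
\item[(a)] $q_\epsilon(I)\le1$, $q_v=q_{v0}+q_{v1}$, and $q_{vb}=\mu(b|v)\,q_v$ if $v\in S_\mu$;
\item[(b)] $d_\epsilon(I)\le1$, and $d_v\ge a_v$ as measures;
\item[(c)] $a_v[0,t]\ge2^{-\gamma}q_v[0,t]$ for all $t\in I$.
\end{enumerate}
Let $\beta_v(t)=d_{v1}[0,t]/a_v[0,t]-\mu(1|v)$, with $\beta_v(t)=0$ if $a_v[0,t]=0$. Then
\[
\sum_{v\in S_\mu,\ |v|<n}\int_I\beta_v(t)^2\,q_v(dt)\le1600\,\gamma\log n .
\]
\end{proposition}

\begin{proof}
Write $q(v)=q_v(I)$, and set $a_v=0$ for $|v|=n$. At each depth the numbers $q(v)$ sum to at most one, and so do the numbers $a_v(I)$. We denote by $v^-$ the parent of $v$.

We sample the integrals at random points and sort these points by scale. At each scale, an entropy potential bounds the errors on the cells between the points. Hardy's inequality then passes from the cells to the intervals $[0,t]$.

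\emph{Step 1: sample points.} Call $v$ \emph{relevant} if $v\in S_\mu$, $|v|<n$ and $q(v)>0$. For each relevant $v$ draw an independent uniform $U_v\in(0,1)$. For $i=1,\dots,n$, let $t_{v,i}$ be the least $t$ with $q_v[0,t]=(i-U_v)q(v)/n$. Give this point the weight $q(v)/n$. The quantity to be bounded is the expectation of
\begin{equation}\label{eq:sampled}
\sum_{v\text{ relevant}}\ \sum_{i=1}^n\frac{q(v)}n\,\beta_v(t_{v,i})^2 .
\end{equation}
Reducing adaptively chosen thresholds to a small random set is in the spirit of smoothed online learning \cite{HRS21}.

Cut $I$ just after each point $t_{u,i}$ with $u\sqsubseteq v$. This gives a partition $\Pi_v$ into at most $n^2+1\le n^3$ intervals, called cells.

For relevant $v$ and $s\in I$, let $\delta_v(s)$ be the distance from $q_v[0,s]/q(v)$ to the lattice $(\mathbb Z-U_v)/n$. If the cell of $\Pi_{v^-}$ that contains $s$ is split in $\Pi_v$, the new cell $C\ni s$ has some $t_{v,i}$ as an endpoint. Hence
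\begin{equation}\label{eq:newcell}
q_v(C)\ge\delta_v(s)\,q(v).
\end{equation}
The variable $\delta_v(s)$ is uniform on $[0,1/(2n)]$. Since $\ln(1+y)\le\sqrt y$,
\begin{equation}\label{eq:cutcost}
\Ex\ln\Bigl(1+\frac{n^{-3}}{\delta_v(s)}\Bigr)\le n^{-3/2}\cdot2\sqrt{2n}\le\frac3n .
\end{equation}

\emph{Step 2: scales.} A \emph{scale} is a power of two $R$ with $2^{-\gamma}\le R<2n$. For $|v|<n$, define recursively $\theta^R_v$ as the largest maximizer of the continuous function $t\mapsto R\,q_v[0,t]-a_v[0,t]$ on $[\theta^R_{v^-},T]$, with $\theta^R_{\epsilon^-}=0$. We omit the superscript when $R$ is fixed. By maximality,
\begin{equation}\label{eq:theta}
a_v(\theta_{v^-},\theta_v]\le R\,q_v(\theta_{v^-},\theta_v],
\qquad
a_v(\theta_v,t]\ge R\,q_v(\theta_v,t]\quad\text{for }t\ge\theta_v .
\end{equation}
We claim that
\begin{equation}\label{eq:inject}
N_R:=\sum_{|v|<n}a_v(\theta_{v^-},\theta_v]\le\min\{1,R\}.
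\end{equation}
Each term equals $a_v(\theta_{v^-},T]-a_v(\theta_v,T]$, and $a_{v0}+a_{v1}\le a_v$. So the sum telescopes to at most $a_\epsilon(I)\le1$. The same argument gives $\sum_vq_v(\theta_{v^-},\theta_v]\le1$, and \eqref{eq:theta} then gives $N_R\le R$.

\emph{Step 3: a potential.} Let $X=n^7$ and $\Lambda=\ln(1+X)$. Let $f$ be the convex function on $[0,\infty)$ with $f(0)=0$ and $f'(y)=\ln(1+\min\{y,X\})$. Put $\psi(e,g)=g\,f(e/g)$ for $e\ge0$ and $g>0$, and extend it continuously by $\psi(e,0)=\Lambda e$. This function has four properties.
\begin{enumerate}
\item[(i)] It is convex and homogeneous of degree one, hence subadditive.
\item[(ii)] It vanishes at $e=0$, and it is nondecreasing and $\Lambda$-Lipschitz in $e$.
\item[(iii)] It is nonincreasing in $g$, and $\psi(e,g)\le\psi(e,g')+e\ln(g'/g)$ for $0<g\le g'$.
\item[(iv)] If $g>0$, $e=e_0+e_1\le Xg$, and $(\mu_0,\mu_1)$ is a probability vector, then
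\[
\psi(e_0,\mu_0g)+\psi(e_1,\mu_1g)-\psi(e,g)\ge\frac{(e_1-\mu_1e)^2}{2(e+g)} .
\]
\end{enumerate}
The first two are immediate. Put $y=e/g$. Property (iii) follows from $\partial_g\psi=-\int_0^yz f''(z)\,dz\in[-e/g,0]$.

For (iv), subtract from $\psi$ its tangent plane at $(e,g)$, which is a linear function. The left side becomes a sum of two nonnegative terms, one for each $b\in\B$. Suppose that $\alpha=|e_1-\mu_1e|>0$, and take the $b$ with $e_b=\mu_be-\alpha$. Then $\mu_b>0$ and $y_b=e_b/(\mu_bg)<y\le X$, so $f''\ge1/(1+y)$ on $(y_b,y)$. The term of $b$ is at least
\[
\frac{\mu_bg\,(y-y_b)^2}{2(1+y)}=\frac{\alpha^2}{2\mu_b(e+g)}\ge\frac{\alpha^2}{2(e+g)} .
\]

Fix a scale $R$. For $|v|<n$, let $e_{v,b}$ be the restriction of $d_{vb}$ to $[0,\theta_v]$, and let $e_v=e_{v,0}+e_{v,1}$. For $|v|\le n$ and an interval $C$, put
\[
g_v(C)=n^{-3}R\,\bigl(q_v(C)+n^{-3}q(v)\bigr).
\]
Then $g_v=g_{v0}+g_{v1}$, and $g_{vb}=\mu(b|v)g_v$ if $v\in S_\mu$. For $|v|<n$ define
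\[
\Phi(v)=\sum_{C\in\Pi_v}\psi\bigl(e_v(C),g_v(C)\bigr),\qquad
\Psi(vb)=\sum_{C\in\Pi_v}\psi\bigl(e_{v,b}(C),g_{vb}(C)\bigr),
\]
and $\Gamma(v)=\Psi(v0)+\Psi(v1)-\Phi(v)$. By (i), $\Gamma(v)\ge0$. For $|v|=n$ set $e_v=0$ and $\Phi(v)=0$. We show that
\begin{equation}\label{eq:gamma}
\Ex\sum_{|v|<n}\Gamma(v)\le(\Lambda+3)N_R .
\end{equation}

For $v\ne\epsilon$, one passes from $\Psi(v)$ to $\Phi(v)$ in three operations. Only the first is needed when $|v|=n$.

First, replace $d_v$ by $a_v$ on $[0,\theta_{v^-}]$. By (b) this removes a nonnegative measure. If its mass is $r_v$, the sum decreases by at most $\Lambda r_v$, by (ii).

Second, add the restriction of $a_v$ to $(\theta_{v^-},\theta_v]$. The measure is now $e_v$, and by (ii) the sum does not decrease.

Third, if $v$ is relevant, refine $\Pi_{v^-}$ into $\Pi_v$. When a cell $C$ is split into cells $C_i$, properties (iii), (i) and (iii) give in turn
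\begin{align*}
\psi\bigl(e_v(C),g_v(C)\bigr)
&\le\psi\bigl(e_v(C),n^{-3}R\,q_v(C)\bigr)
\le\sum_i\psi\bigl(e_v(C_i),n^{-3}R\,q_v(C_i)\bigr)\\
&\le\sum_i\psi\bigl(e_v(C_i),g_v(C_i)\bigr)+\sum_ie_v(C_i)\ln\Bigl(1+\frac{n^{-3}q(v)}{q_v(C_i)}\Bigr),
\end{align*}
with the convention $0\cdot\infty=0$. By \eqref{eq:newcell}, the total decrease is at most $\int\ln(1+n^{-3}/\delta_v(s))\,e_v(ds)$. The measure $e_v$ is not random, so by \eqref{eq:cutcost} the expected decrease is at most $3e_v(I)/n$.

All the mass of the measures $e_v$ enters at the root or through the second operation, and this amounts to $N_R$ in total. All of it has been removed at depth $n$. Hence $\sum_vr_v=N_R$, and the numbers $e_v(I)$ sum to at most $N_R$ at each depth. Since $\Phi(\epsilon)\ge0$, we have $\sum_v\Gamma(v)\le\sum_{v\neq\epsilon}(\Psi(v)-\Phi(v))$, and \eqref{eq:gamma} follows.

\emph{Step 4: from cells to initial intervals.} Assign each point $t_{v,i}$ to the smallest scale $R$ with $t_{v,i}\le\theta^R_v$, if there is one. The largest scale is at least $n$. By \eqref{eq:theta}, the unassigned points therefore have expected total weight at most $\sum_va_v(I)/n\le1$. As $|\beta_v|\le1$, they contribute at most $1$ to the expectation of \eqref{eq:sampled}.

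Fix a scale $R$. Call $v$ \emph{heavy} if $e_v(I)>nR\,q(v)$. By \eqref{eq:inject}, the points of the heavy nodes have total weight at most $\sum_ve_v(I)/(nR)\le1$.

Let $v$ be relevant and not heavy. Then $e_v(C)\le Xg_v(C)$ for every cell, and (iv) applies. Lay the cells of $\Pi_v$ in order on the half-line, giving $C$ the length $e_v(C)+g_v(C)$. Let $h$ take on this segment the value
\[
\frac{|e_{v,1}(C)-\mu(1|v)\,e_v(C)|}{e_v(C)+g_v(C)},
\]
and let it vanish after the last segment. By (iv), $\int h^2\le2\Gamma(v)$. Let $\bar h(y)$ be the mean over $[0,y]$ of the decreasing rearrangement of $h$. The function $\bar h$ is nonincreasing, and it is at least the mean of $h$ over $[0,y]$. Hardy's inequality \cite{HLP52} states that $\int_0^\infty\bar h^2\le4\int_0^\infty h^2$.

Let $s_1<s_2<\cdots$ be the points of $v$ assigned to $R$, and put $\eta=R\,q(v)/(2n)$. We have $q_v(s_1,s_j]\ge(j-1)q(v)/n$. If $R>2^{-\gamma}$, then $s_1>\theta_v^{R/2}$ and we use \eqref{eq:theta} at scale $R/2$. If $R=2^{-\gamma}$, we use (c). In both cases
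\[
a_v[0,s_j]\ge(j-1)\eta .
\]
Moreover $\sum_Cg_v(C)\le2n^{-3}R\,q(v)\le\eta$.

The interval $[0,s_j]$ is a union of cells, and it is contained in $[0,\theta_v^R]$. For $j\ge2$, the total length $y_j$ of the segments of these cells thus lies between $a_v[0,s_j]$ and $2a_v[0,s_j]$. Therefore
\[
|\beta_v(s_j)|\le\frac2{y_j}\int_0^{y_j}h\le2\,\bar h\bigl((j-1)\eta\bigr),
\]
and
\[
\frac{q(v)}n\sum_{j\ge2}\beta_v(s_j)^2
\le\frac{q(v)}n\cdot\frac4\eta\int_0^\infty\bar h^2
\le\frac{64\,\Gamma(v)}R .
\]
The points $s_1$ have total weight at most $\sum_vq(v)/n\le1$.

By \eqref{eq:inject} and \eqref{eq:gamma}, the scale $R$ contributes at most $2+64(\Lambda+3)\min\{1,1/R\}$ to the expectation of \eqref{eq:sampled}. There are at most $\gamma+\log n+2$ scales, and $\sum_R\min\{1,1/R\}\le\gamma+2$. Since $\Lambda+3\le8\log n$, the total is at most
\[
1+2(\gamma+\log n+2)+512(\gamma+2)\log n\le1600\,\gamma\log n .\qedhere
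\]
\end{proof}

\subsection{A game against an enumerable semimeasure}
The strategy below places some mass at a node, plays smaller games below it one after another, and leaves if the opponent pays too much in advance. This mechanism, and the logarithm that it gains, are due to Andreev and Kumok \cite{AK16}. We need two further features: a tree of polynomial depth, and a gain that grows linearly with the number of marked letters allowed.

\begin{proposition}\label{prop:game}
Let $\ell\ge1$ and $p\ge0$ be integers, $J=2^{60\ell}$ and $H=(p+1)J^2$. Let $\Sigma$ be an alphabet with $16J^2$ \emph{marked} and $16J^2$ \emph{unmarked} letters. Let $F:\Sigma^{\le H}\to(0,1]$ be enumerable, with $F(x)\ge\sum_\sigma F(x\sigma)$ for $|x|<H$.

There is an algorithm that, given $\ell$, $p$, a rational $s_0>0$ and an enumeration of $F$, enumerates a measure $A$ on $\Sigma^H$ of mass at most $20Js_0$ with the following properties. Write $A^*(x)=\sum_{\sigma\text{ marked}}A(x\sigma)$.
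\begin{enumerate}
\item If the algorithm halts, then $F(\epsilon)\ge s_0$ and $A(\epsilon)\le4F(\epsilon)$.
\item If it does not halt, there is $x\in\Sigma^{\le H}$ with at most $p$ marked letters such that
\[
\sum_{j:\ x_j\text{ unmarked}}\frac{A^*(x_{<j})}{F(x_{<j})}\ge(p+1)\ell .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We define a recursive procedure $\mathrm{Play}(x,s,\tau,m)$. The parameter $\tau$ is the sum still to be gained, and $m$ is the number of marked letters still allowed. The \emph{spending} of a call is the mass added to $A$ by it and by its subcalls.

If $\tau\le0$, the call does nothing and never returns. Otherwise it keeps a counter $u$, initially $1$. It makes subcalls one at a time, each on a new child of $x$, with $s'=s/(15J)$. When a subcall returns a value $f$, the counter increases by $f/s$.
\begin{enumerate}
\item[(1)] If $m\ge1$, then while $u<2$, call $\mathrm{Play}(x\sigma,s',\tau,m-1)$ with $\sigma$ marked.
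\item[(2)] If the spending is less than $s$, raise it to $s$ by adding mass to a word of $\Sigma^H$ that extends a marked child of $x$.
\item[(3)] While $u\le J$, call $\mathrm{Play}(x\sigma,s',\tau-\frac1{5u},m)$ with $\sigma$ unmarked. In parallel with this subcall, enumerate $F(x)$. If $F(x)>5us$ is observed, cancel the subcall and its descendants, and return $5us$.
\item[(4)] Return $(u-1)s$.
\end{enumerate}
The algorithm is $\mathrm{Play}(\epsilon,s_0,(p+1)\ell,p)$. Each marked letter decreases $m$, and each unmarked letter decreases $\tau$ by at least $1/(5J)$. So the recursion has depth at most $(p+1)(5J\ell+1)\le H$.

For a call, put $\phi=\exp(\tau/\ell-m)$ and $\rho=1+\phi$. We prove the following claim by induction, starting from the deepest calls.

\emph{The spending never exceeds $5J\rho s$. If the call returns $f$, then $s\le f\le5Js$, $f\le F(x)$, and the spending is at most $\rho f$.}

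This is clear if $\tau\le0$. Let $\tau>0$. By induction, a subcall that returns increases $u$ by an amount between $1/(15J)$ and $1/3$. So there are enough children, and $u<3$ after step (1). The value of $\rho$ in a subcall is at most $3\rho$. A subcall that is running or cancelled has thus spent at most $5J\cdot3\rho s'=\rho s$.

We first bound the spending, apart from a running subcall, by
\begin{equation}\label{eq:spend}
\rho(u-1)s+4\phi s .
\end{equation}
If $m=0$, steps (1) and (2) spend $s\le\phi s$. If $m\ge1$, the subcalls that have returned in step (1) have spent at most $(1+3\phi)(u-1)s$. This bound is at least $s$ when the step ends, so it remains valid after step (2). It is at most \eqref{eq:spend} because $u<3$.

In step (3), a subcall that starts with the counter at $u$ and returns $f$ spends at most
\begin{equation}\label{eq:save}
\Bigl(1+\phi\exp\bigl(-\tfrac1{5u\ell}\bigr)\Bigr)f\le\rho f-\frac{\phi f}{10u\ell}.
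\end{equation}
So \eqref{eq:spend} continues to hold. With a running subcall included, the spending is at most $\rho(u+4)s\le5\rho us$. This proves the claim as long as $u\le J$, including for a return in step (3).

Suppose that the call reaches step (4). The returned value is the sum of the values returned at distinct children, so it is at most $F(x)$. It lies between $s$ and $Js$. During step (3) the counter went from below $3$ to above $J$, so the sum of the ratios $f/(us)$ over the subcalls of this step is at least $\ln(J/3)\ge40\ell$. The negative terms in \eqref{eq:save} then save at least $4\phi s$ on \eqref{eq:spend}. The spending is at most $\rho(u-1)s$, and the claim is proved.

The top call has $\rho=1+\exp(1)<4$. This gives the bound on the mass and property 1.

Suppose that the top call never returns. Only finitely many calls are ever made, so eventually a fixed chain of calls runs forever. It ends at a word $x$ with $\tau\le0$ and at most $p$ marked letters. If $x_j$ is unmarked, the call at $x_{<j}$ stays in step (3) with fixed values of $s$ and $u$. Hence $A^*(x_{<j})\ge s$ and $F(x_{<j})\le5us$. Their ratio is at least $1/(5u)$, which is the decrease of $\tau$ at this letter. These decreases sum to at least $(p+1)\ell$.
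\end{proof}

\subsection{Counting jumps}
The last proposition is the classical jump inequality for martingales, see \cite{PX88}, in the form that we use.

\begin{proposition}\label{prop:jump}
Let $\xi$ be a positive semimeasure, let $\mu(1|v)=1/2$ on $S_\mu$, and let $Z$ be drawn from a measure $P$ on $\B^n$ that follows $\mu$. Fix disjoint intervals of positions. Call such an interval a \emph{jump} if, for one of its initial segments, the product of $2\xi(Z_i|Z_{<i})$ over the positions $i$ of the segment with $Z_{<i}\in S_\mu$ is at least $3$. Then the expected number of jumps is at most $16\,\Err_n(\xi,\mu,P)$.
\end{proposition}

\begin{proof}
Let $X_j$ be the sum of $2\xi(Z_i|Z_{<i})-1$ over the $i\le j$ with $Z_{<i}\in S_\mu$. This is a martingale, and $\Ex X_n^2=4\,\Err_n(\xi,\mu,P)$. Since $\ln y\le y-1$, each jump contains a segment $(a,b]$ with $X_b-X_a\ge1$.

Let $T_0=0$, and let $T_{r+1}$ be the first $j>T_r$ with $|X_j-X_{T_r}|\ge1/2$. Each such segment $(a,b]$ contains some $T_r$. Otherwise $X_a$ and $X_b$ would both be at distance less than $1/2$ from the same $X_{T_r}$. By the orthogonality of martingale increments, the expected number of $r\ge1$ with $T_r\le n$ is at most $4\,\Ex X_n^2$.
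\end{proof}

\end{document}
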